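\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\ol}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gain}{\mathrm{Gain}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\algname}{\textsc{Retractable}}

\title{The Price of Loose Lipschitz Hints in Unconstrained Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unconstrained online learner can avoid polynomial penalties in the comparator norm if it is told a bound $h_t\ge\|g_t\|$ before each gradient. Existing guarantees pay $\|u\|\max_t h_t$ for these hints, so one loose hint makes them vacuous. We determine what an arbitrary sequence of hints is worth, allowing them to be loose, non-monotone or missing. For each hint sequence and each promise on the regret at the origin, a scalar recursion defines a penalty $P(\|u\|)$ that no algorithm can avoid. One online algorithm keeps the promise and pays at most $P((1+\delta)\|u\|)+\tilde O(\|u\|\sqrt{\sum_t\|g_t\|^2}+G\|u\|/\delta)$ beyond it, where $G=\max_t\|g_t\|$. The factor $1/\delta$ is necessary. When the regret at the origin is $\epsilon G$, the largest hint is replaced by a version of the Hirsch index of the hints, with an asymptotically sharp constant. The known cubic and quadratic penalties for learning without hints are special cases of the same recursion.
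\end{abstract}

\section{Unconstrained Online Learning With Arbitrary Hints}

We study online linear optimization on a Hilbert space. In round $t$ the learner receives a \emph{hint} $h_t\in(0,\infty]$, plays a point $w_t$, and then observes a gradient $g_t$ with $\|g_t\|\le h_t$. The value $h_t=\infty$ means that no hint is available. The regret against a comparator $u$ is
\[
R_T(u)=\sum_{t=1}^T\langle g_t,w_t-u\rangle .
\]
As usual, upper bounds extend to convex losses by taking subgradients. We write $G_t=\max_{s\le t}\|g_s\|$ and $V=\sum_{t=1}^T\|g_t\|^2$. Ideally the regret would be $\tilde O(\|u\|\sqrt V)$ for all $u$ at once.

Cutkosky \cite{cutkosky2019} approaches this ideal with two devices. The first is an algorithm for increasing hints, which pays an extra $\tilde O(\|u\|h_T)$. The second is an artificial constraint, or \emph{leash}. If the iterates are kept in a ball of radius $k\sqrt t$, hints are unnecessary, and the extra cost is of order $kG_T\sqrt T+G_T\|u\|^3/k^2$.

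In that paper the hints are manufactured from past gradients, so they are increasing and tight. Hints that come from data are usually neither. For a linear model with a $1$-Lipschitz loss, the norm of the feature vector is a valid hint. It can be enormous on an example whose gradient turns out to be zero. The first device then pays for that example in full, and the second throws away every hint. We therefore ask:
\begin{center}
\emph{What is a given sequence of hints worth, and how does it combine with a leash?}
\end{center}

Regret against distant comparators can always be traded for regret at the origin, so an answer must fix the latter.

\begin{definition}\label{def:safe}
A \emph{leash} is a sequence of functions $B_t:[0,\infty)\to[\epsilon,\infty)$, where $\epsilon>0$, such that $B_t(x)$ is non-decreasing in both $t$ and $x$. A learner is \emph{safe} if
\[
R_t(0)\le G_tB_t(G_t)
\]
for every $t$ and every gradient sequence that respects the hints.
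\end{definition}

The leash $B_t=\epsilon$ gives the usual scale-free promise $R_T(0)\le\epsilon G_T$. The leash $B_t=k\sqrt t$ corresponds to \cite{cutkosky2019}, and $B_t(x)=\epsilon+x/\gamma$ corresponds to \cite{cm2024}. Safety restricts only the learner's loss. Its iterates may have any norm.

\subsection{Previous Progress and Lower Bounds}

The hinted algorithm of \cite{cutkosky2019} has been made scale-free and its logarithms have been sharpened \cite{mk2020,jc2022,zycp2024}. These algorithms take increasing hints, so for a general sequence they must be given the running maximum, and their bounds grow linearly with $\max_t h_t$. Bounds for scale-invariant linear prediction depend in the same way on the largest feature \cite{kempka2019,mk2020}.

Without hints the ideal bound is impossible \cite{cb2016,cb2017}. Mhammedi and Koolen \cite{mk2020} show that the exponent in the cubic penalty cannot be lowered. Cutkosky and Mhammedi \cite{cm2024} obtain the alternative penalty $G_T^2/\gamma+\gamma\|u\|^2$, and a family of conjugate pairs like it, with upper and lower bounds that agree up to logarithmic factors. The hint-free problem is also treated by conic lifting in \cite{gko2026}. A different line of work guards against outlying or corrupted \emph{gradients} \cite{vanerven2021,zc2025}. Here every gradient is genuine and every round counts. We know of no earlier result that determines the dependence of the regret on the whole hint sequence.

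Several of our ingredients are borrowed. Threatening the learner with one large gradient is the idea behind the lower bounds of \cite{cb2016,mk2020}. Gradient truncation and the leash come from \cite{cutkosky2019}. We enforce the leash by the constraint-set reduction of \cite{co2018}, in the refined form of \cite{cutkosky2020}. Financing larger plays from past winnings is the principle of \cite{sm2012,op2016}, and setting aside part of the winnings is familiar from game-theoretic probability \cite{dawid2011}.

\section{Overview of Techniques and Results}\label{sec:overview}

Fix the hints, a leash, and numbers $c_1,\dots,c_T\ge0$ that describe the sizes of the gradients. Let $G=\max_t c_t>0$. The main case is $c_t=\|g_t\|$. For $\tau\ge0$ put
\begin{equation}\label{eqn:phi}
\phi_t(\tau)=\inf_{G\le x\le h_t}\left\{B_t(x)+\frac{\tau}{x}\right\}.
\end{equation}
Throughout, $x$ ranges over finite values, $\inf\emptyset=\infty$, $1/\infty=0$ and $0\cdot\infty=0$. We will see that $\phi_t(\tau)$ bounds how far from the origin a safe learner can play after it has gained $\tau$.

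\begin{definition}\label{def:price}
A sequence $\alpha_1,\dots,\alpha_T$ is \emph{admissible} if $0\le\alpha_t\le c_t$, with $\alpha_t=0$ whenever $h_t<G$. Given such a sequence, set $\tau_0=0$ and $\tau_t=\tau_{t-1}+\alpha_t\phi_t(\tau_{t-1})$. The \emph{price} of the hints at radius $U\ge0$ is
\[
P(U)=\sup_{\alpha\text{ admissible}}\left\{U\sum_{t=1}^T\alpha_t-\tau_T\right\}.
\]
\end{definition}

The function $P$ is non-negative and non-decreasing. We prove that every safe learner can be made to suffer regret arbitrarily close to $P(\|u\|)$, or more, with $\|g_t\|\le c_t$. This holds even if it knows $u$, the $c_t$ and all the hints in advance. We then construct a safe learner, \algname, that knows none of these and guarantees
\begin{equation}\label{eqn:main}
R_T(u)\le GB_T(G)+P\big((1+\delta)\|u\|\big)+\tilde O\left(\|u\|\sqrt V+\frac{G\|u\|}{\delta}\right)
\end{equation}
for any chosen $\delta\in(0,1]$. The hints enter only through $P$. They do not appear even inside the logarithms.

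The most useful case is $B_t=\epsilon$. Up to lower-order terms, the price is then
\begin{equation}\label{eqn:H}
\|u\|\,H\!\left(\ln\frac{\|u\|}{\epsilon}\right),
\qquad\text{where}\qquad
H(\lambda)=\max\left\{\sum_{t=1}^T\alpha_t\ :\ 0\le\alpha_t\le c_t,\ \sum_{t=1}^T\frac{\alpha_t}{h_t}\le\lambda\right\}.
\end{equation}
For unit gradients, $H(\lambda)$ is of the order of the largest $j$ such that $j$ of the numbers $\lambda h_t$ are at least $j$. This is their Hirsch index. For example, suppose the $j$th largest hint is $T/j$. Earlier hinted bounds are then linear in $T$. In contrast $H(\lambda)\le\sqrt{2\lambda T}$, so (\ref{eqn:main}) is $\epsilon+\tilde O(\|u\|\sqrt T)$. Section \ref{sec:discussion} evaluates $P$ in this and other cases.

\subsection{Outline and Proof Steps}

\begin{enumerate}
\item A safe learner must be able to pay for any gradient that the hint permits. This limits how fast its gain can grow, and gives the lower bound (Section \ref{sec:step1}).
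\item When an algorithm is held back by an artificial constraint, the constraint-set reduction produces an explicit profit. We keep this term in the analysis (Section \ref{sec:step2}).
\item We save the profit in a reserve and use the reserve to lengthen the leash. The reserve then follows the recursion of Definition \ref{def:price}, so that the algorithm's own trajectory exhibits a hard instance for every other learner. The main work is to protect the reserve when the gradients grow (Section \ref{sec:step3}).
\end{enumerate}

\section{Step 1: Every Safe Learner Pays the Price}\label{sec:step1}

\begin{theorem}\label{thm:lower}
Fix the hints, a leash, the sizes $c_t$ and a comparator $u\ne0$. Every safe deterministic learner satisfies
\[
\sup R_T(u)\ge P(\|u\|),
\]
where the supremum is over gradient sequences with $\|g_t\|\le\min(c_t,h_t)$.
\end{theorem}

\begin{proof}
Let $\hat u=u/\|u\|$, let $\alpha$ be admissible, and play $g_t=-\alpha_t\hat u$. This respects the hints, since $\alpha_t>0$ implies $\alpha_t\le G\le h_t$. Write $\gain_t=-\sum_{s\le t}\langle g_s,w_s\rangle$. We show by induction that $\gain_t\le\tau_t$.

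There is nothing to prove if $\alpha_t=0$. Otherwise take any $x\in[G,h_t]$. The environment could have played $x\hat u$ in round $t$, which would have made $G_t=x$. Safety on that sequence gives
\[
x\langle\hat u,w_t\rangle-\gain_{t-1}\le xB_t(x).
\]
Dividing by $x$ and taking the infimum gives $\langle\hat u,w_t\rangle\le\phi_t(\tau_{t-1})$. Hence $\gain_t\le\tau_{t-1}+\alpha_t\phi_t(\tau_{t-1})=\tau_t$. Finally,
\[
R_T(u)=\|u\|\sum_t\alpha_t-\gain_T\ge\|u\|\sum_t\alpha_t-\tau_T .\qedhere
\]
\end{proof}

The hard sequences do not depend on the learner. The theorem therefore also bounds the expected regret of a randomized learner that is safe in expectation: apply it to the mean of $w_t$.

\section{Step 2: A Taut Leash Earns a Profit}\label{sec:step2}

Let $\ol$ be an algorithm that takes increasing hints, and let $r_t>0$ be radii chosen online. We run $\ol$ on truncated gradients with its own hints $G_{t-1}$, so it never sees $h_t$. In round $t$, let $z_t$ be the output of $\ol$, and let $\tilde w_t$ be the projection of $z_t$ onto the ball of radius $r_t$. After observing $g_t$, define (with $G_0=0$ and $0/0=0$)
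\begin{equation}\label{eqn:surrogate}
\bar g_t=\frac{G_{t-1}}{G_t}g_t,\qquad
n_t=\begin{cases}z_t/\|z_t\|&\text{if }\|z_t\|>r_t,\\0&\text{otherwise,}\end{cases}\qquad
a_t=\max\big(0,-\langle\bar g_t,n_t\rangle\big),
\end{equation}
and send $\tilde g_t=\bar g_t+a_tn_t$ to $\ol$. We call $a_t$ the \emph{pull}. It is positive when the leash is taut and the loss favors moving further out.

The vector $\tilde g_t$ is either $\bar g_t$ or its component orthogonal to $n_t$. Thus $\|\tilde g_t\|\le\min(\|g_t\|,G_{t-1})$, and the hints given to $\ol$ are valid. Also $a_t\le\|g_t\|$. Write
\[
\tilde R_T(u)=\sum_{t=1}^T\langle g_t,\tilde w_t-u\rangle,\qquad
R^{\ol}_T(u)=\sum_{t=1}^T\langle\tilde g_t,z_t-u\rangle,\qquad
\Delta_t=G_t-G_{t-1}.
\]

\begin{lemma}\label{lem:profit}
For every $u$,
\[
\tilde R_T(u)\le R_T^{\ol}(u)+G_T\|u\|+\|u\|\sum_{t=1}^Ta_t-\sum_{t=1}^Ta_tr_t+\sum_{t=1}^T\Delta_tr_t .
\]
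\end{lemma}

\begin{proof}
Since $\|g_t-\bar g_t\|=\Delta_t$, we have
\[
\langle g_t,\tilde w_t-u\rangle\le\langle\tilde g_t,\tilde w_t-u\rangle-a_t\langle n_t,\tilde w_t-u\rangle+\Delta_t(r_t+\|u\|).
\]
The vector $z_t-\tilde w_t$ is a non-negative multiple of $n_t$, and $\langle\tilde g_t,n_t\rangle\ge0$. So the first term is at most $\langle\tilde g_t,z_t-u\rangle$. If $a_t>0$ then $\langle n_t,\tilde w_t\rangle=r_t$, so the second term is at most $a_t(\|u\|-r_t)$. Now sum over $t$.
\end{proof}

The last two sums do not involve $u$. The learner earns $a_tr_t$ from each pull, and it pays $\Delta_tr_t$ when the gradients grow. The next step uses the earnings to cover the payments.

\section{Step 3: Buying a Longer Leash}\label{sec:step3}

Suppose the profits so far have been saved in a reserve $Y$. The learner can then afford the radius $\inf_{x\le h_t}\{B_t(x)+Y/x\}$. With this choice the reserve grows essentially like $\tau_t$ in Definition \ref{def:price}, and Lemma \ref{lem:profit} appears to give the penalty $P(\|u\|)$.

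The difficulty is that this rule stakes the whole reserve in every round. A reserve built slowly under large hints can be destroyed in one round with a much smaller hint, by a gradient too small to account for the lost work. Theorem \ref{thm:delta} below shows that the obstacle is real.

We make two changes. First, we stake the whole reserve only against gradients larger than a threshold $\Theta_t$, which is a small fraction of the total pull $A_{t-1}=\sum_{s<t}a_s$. A gradient that destroys the reserve is then comparable to the work that built it. The fraction shrinks as the reserve grows, so that the threshold binds for only a small share of the pull. Second, we set aside a small part of each profit and never stake it.

\subsection{The Final Algorithm}

For $\ol$ we use \textsc{FreeRange} \cite{mk2020}, started at its first non-zero gradient. On gradients $\tilde g_t$ with valid non-decreasing hints $\tilde h_t$, its regret for every $T$ and $u$ is at most
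\[
2\|u\|\sqrt{2\tilde V\ln_+(\|u\|b)}+\tilde h_T\big(16\|u\|\ln_+(2\|u\|b)+2\|u\|+3\big),
\]
where $\tilde V=\tilde h_1^2+\sum_t\|\tilde g_t\|^2$, $b=(T+1)^3$ and $\ln_+=\max(0,\ln)$. Set $\beta=\delta/20$ and multiply its outputs by $\beta\epsilon/3$. In our application this gives
\begin{equation}\label{eqn:base}
R_T^{\ol}(u)\le\beta\epsilon G_T+O\big(\|u\|\sqrt{VL}+G_T\|u\|L\big),
\qquad L=\ln\left(e+\frac{\|u\|T}{\delta\epsilon}\right).
\end{equation}

\begin{algorithm}[h]
\caption{\algname}
\begin{algorithmic}[1]
\Require Leash $B_t\ge\epsilon$, parameter $\delta\in(0,1]$, base algorithm $\ol$
\State \textbf{Initialize:} $\beta=\delta/20$ and $G_0=A_0=Y_0=0$
\For{$t=1,2,\dots$}
\State Receive $h_t\in(0,\infty]$
\State $\Theta_t\gets\beta A_{t-1}\big/\ln^2\!\big(e+\frac{Y_{t-1}}{\beta\epsilon A_{t-1}}\big)$, or $\Theta_t\gets0$ if $A_{t-1}=0$
\State $r_t\gets\inf_{0<x\le h_t}\{B_t(x)+Y_{t-1}/\max(x,\Theta_t)\}$
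\State Get $z_t$ from $\ol$ with hint $G_{t-1}$, and project it onto the ball of radius $r_t$ to get $\tilde w_t$
\State Play $w_t=(1-\beta)\tilde w_t$, receive $g_t$, and set $G_t\gets\max(G_{t-1},\|g_t\|)$
\State Compute $\bar g_t,n_t,a_t$ by (\ref{eqn:surrogate}) and send $\bar g_t+a_tn_t$ to $\ol$
\State $q_t\gets(G_t-G_{t-1})/\max(G_t,\Theta_t)$ \Comment{share of the reserve lost}
\State $Y_t\gets(1-q_t)\big(Y_{t-1}+(1-\beta)a_tr_t\big)$ and $A_t\gets A_{t-1}+a_t$
\EndFor
\end{algorithmic}
\end{algorithm}

Each round adds a constant number of vector operations and one scalar minimization to the work of $\ol$. If $B_t$ does not depend on $x$, then simply $r_t=B_t+Y_{t-1}/\max(h_t,\Theta_t)$.

\begin{theorem}\label{thm:main}
\algname\ is safe. For every sequence of hints and gradients, every $T$ and $u$, and all sizes $c_t\ge\|g_t\|$, it guarantees
\[
R_T(u)\le GB_T(G)+P\big((1+\delta)\|u\|\big)+O\left(\|u\|\sqrt{VL}+\frac{G\|u\|L^2}{\delta}\right).
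\]
Here $G=\max_t c_t$, $L$ is as in (\ref{eqn:base}), and the implied constant is absolute.
\end{theorem}

The proof rests on a comparison between the reserve and the price.

\begin{lemma}\label{lem:reserve}
Let $U\ge0$, $\ell=\ln\big(e+\frac{2U}{\beta^2\epsilon}\big)$ and $M=G\ell^2/\beta$. Then
\[
UA_T-Y_T-\beta\max_{t\le T}Y_t\le P\left(\frac{U}{1-9\beta}\right)+7UM .
\]
\end{lemma}

\begin{proof}
We split the total pull $A_T$ into three parts.

\emph{Early rounds.} Let $s\le T$ be the last round in which
\[
A_{s-1}\le M\qquad\text{or}\qquad 2UA_{s-1}\le\beta Y_{s-1}.
\]
Round $1$ qualifies, so $s$ exists. Since $a_s\le G\le M/20$, in either case
\begin{equation}\label{eqn:early}
2UA_s\le\beta\max_tY_t+3UM .
\end{equation}

For $t>s$ write $v_t=Y_{t-1}/(\beta\epsilon A_{t-1})$ and $\ell_t=\ln(e+v_t)$, so that $\Theta_t=\beta A_{t-1}/\ell_t^2$. By the choice of $s$ we have $A_{t-1}>M$ and $\ell_t\le\ell$. Hence $\Theta_t>G$ and $q_tA_{t-1}\le\Delta_t\ell^2/\beta$. Also $A_t\le2A_{t-1}$. Summing gives
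\begin{equation}\label{eqn:q}
\sum_{t>s}q_tA_{t-1}\le M,\qquad\sum_{t>s}q_tA_t\le2M .
\end{equation}

Call a round $t>s$ \emph{full} if $r_t\ge\phi_t(Y_{t-1})$, and \emph{capped} otherwise. In the infimum that defines $r_t$, every $x\ge\Theta_t$ contributes at least $\phi_t(Y_{t-1})$, because $\Theta_t>G$. Every $x<\Theta_t$ contributes at least $\epsilon+Y_{t-1}/\Theta_t$. So in a capped round
\begin{equation}\label{eqn:capped}
r_t\ge\epsilon+\frac{Y_{t-1}}{\Theta_t}=\epsilon(1+v_t\ell_t^2)\ge\frac{\epsilon}{3}(e+v_t)\ell_t^2 .
\end{equation}
The last inequality follows from $e(\ell_t^2-1)=e(\ell_t-1)(\ell_t+1)\le2v_t\ell_t^2$.

\emph{Capped rounds.} Define
\[
f(v)=1-\frac1{\ln(e+v)},\qquad\Psi(A,Y)=A\,f\!\left(\frac{Y}{\beta\epsilon A}\right).
\]
The function $f$ is increasing and concave, with $f(0)=0$ and $f\le1$. Therefore $\Psi$ is non-decreasing in each argument, $0\le\Psi(A,Y)\le A$, and $\Psi(A,(1-q)Y)\ge\Psi(A,Y)-qA$ for $q\in[0,1]$. With $Y_t'=Y_{t-1}+(1-\beta)a_tr_t\ge Y_{t-1}$, every round $t>s$ satisfies
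\begin{equation}\label{eqn:psi}
\Psi(A_t,Y_t)\ge\Psi(A_{t-1},Y_t')-q_tA_{t-1}.
\end{equation}
Suppose the round is capped, and put $m=a_t/(4\Theta_t)\le1/4$. By (\ref{eqn:capped}),
\[
e+\frac{Y_t'}{\beta\epsilon A_{t-1}}\ge(e+v_t)\left(1+\frac{(1-\beta)a_t}{3\Theta_t}\right)\ge(e+v_t)(1+m).
\]
Using $\frac m{1+m}\le\ln(1+m)\le m$ and $\ell_t\ge1$, we obtain
\[
\Psi(A_{t-1},Y_t')-\Psi(A_{t-1},Y_{t-1})
\ge\frac{A_{t-1}\ln(1+m)}{\ell_t(\ell_t+\ln(1+m))}
\ge\frac{A_{t-1}m}{(1+m)^2\ell_t^2}\ge\frac{a_t}{8\beta}.
\]
Sum (\ref{eqn:psi}) over $t>s$, and apply (\ref{eqn:q}) and $\Psi(A_T,Y_T)\le A_T$. This gives
\begin{equation}\label{eqn:cappedtotal}
\sum_{t\text{ capped}}a_t\le8\beta(A_T+M).
\end{equation}

\emph{Full rounds.} We build a hard instance from these rounds, discounting each pull by the later losses of the reserve. For $t>s$ let $p_t=\prod_{i=t}^T(1-q_i)$, with $p_{T+1}=1$. Set $\alpha_t=(1-\beta)p_ta_t$ in full rounds and $\alpha_t=0$ in all others. This sequence is admissible: $a_t\le c_t$, and in a full round $\phi_t$ is finite, so $h_t\ge G$. Let $\tau_t$ be the associated recursion.

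We claim that $\tau_t\le p_{t+1}Y_t$ for $t\ge s$. This holds at $t=s$ because $\tau_s=0$. Assume it holds at $t-1$. If round $t$ is full, then $\phi_t(\tau_{t-1})\le\phi_t(Y_{t-1})\le r_t$. If it is capped, then $\alpha_t=0$. In both cases
\[
\tau_t\le p_tY_{t-1}+(1-\beta)p_ta_tr_t=p_tY_t'=p_{t+1}Y_t .
\]
In particular $\tau_T\le Y_T$. The discounting removes little pull, since by (\ref{eqn:q})
\[
\sum_{t>s}(1-p_t)a_t\le\sum_{t>s}a_t\sum_{i\ge t}q_i\le\sum_{i>s}q_iA_i\le2M .
\]
Consequently
\begin{equation}\label{eqn:fulltotal}
\sum_{t\text{ full}}a_t\le\frac{1}{1-\beta}\sum_t\alpha_t+2M .
\end{equation}

\emph{Combining the parts.} Add $A_s$ to (\ref{eqn:cappedtotal}) and (\ref{eqn:fulltotal}), and solve for $A_T$ using $\beta\le1/20$:
\[
A_T\le2A_s+4M+\frac1{1-9\beta}\sum_t\alpha_t .
\]
Together with (\ref{eqn:early}) and $\tau_T\le Y_T$, this yields
\[
UA_T-Y_T-\beta\max_tY_t\le7UM+\frac{U}{1-9\beta}\sum_t\alpha_t-\tau_T\le7UM+P\left(\frac U{1-9\beta}\right).\qedhere
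\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\Delta_t>0$ then $G_t=\|g_t\|\le h_t$, so we may take $x=G_t$ in the definition of $r_t$. Thus in every round
\[
\Delta_tr_t\le\Delta_tB_T(G_T)+q_tY_{t-1}.
\]
The update of the reserve gives $q_tY_{t-1}\le Y_{t-1}-Y_t+(1-\beta)a_tr_t$ and $0\le Y_t\le\sum_{i\le T}a_ir_i$. Substituting into Lemma \ref{lem:profit},
\begin{equation}\label{eqn:account}
\tilde R_T(u)\le R_T^{\ol}(u)+G_TB_T(G_T)+G_T\|u\|+\Big(\|u\|A_T-Y_T-\beta\max_tY_t\Big).
\end{equation}
The regret of the points actually played is $R_T(u)=(1-\beta)\tilde R_T(u/(1-\beta))$.

At $u=0$, (\ref{eqn:base}) and $\epsilon\le B_T$ give $R_T(0)\le(1-\beta)(1+\beta)G_TB_T(G_T)$. This holds for every $T$, so the algorithm is safe. For general $u$, evaluate (\ref{eqn:account}) at $u/(1-\beta)$ and apply (\ref{eqn:base}) and Lemma \ref{lem:reserve}. Here $\ell=O(L)$, and the argument of $P$ is at most $\|u\|/(1-10\beta)\le(1+\delta)\|u\|$.
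\end{proof}

The proof holds sequence by sequence, so the hints may be chosen adaptively.

\section{Discussion of Hints and Parameters}\label{sec:discussion}

We now evaluate $P$ for several leashes, and then examine $\delta$. The three theorems below are proved in the appendix.

\paragraph{The constant leash.} Recall $H$ from (\ref{eqn:H}).

\begin{theorem}\label{thm:index}
Let $B_t=\epsilon$ and $\lambda=\ln(U/\epsilon)\ge1$. For every hint sequence,
\[
\left(1-\frac{1+\ln\lambda}{\lambda}\right)UH(\lambda)-GU\lambda\ \le\ P(U)\ \le\ UH(\lambda)+GU(\lambda+1).
\]
Moreover $\eta\le H(\lambda)\le2\eta$, where $\eta=\sup_{\theta>0}\min\big\{\lambda\theta,\ \sum_{t:h_t\ge\theta}c_t\big\}$.
\end{theorem}

So for this leash the order of the hints is asymptotically irrelevant. If $h_{(j)}$ is the $j$th largest hint, then the definition of $H$ and the Cauchy--Schwarz inequality give
\[
H(\lambda)\le\lambda h_{(j+1)}+jG\qquad\text{and}\qquad H(\lambda)\le\sqrt{\lambda G\textstyle\sum_t h_t}.
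\]
The case $j=0$ is the earlier dependence on the largest hint. The regret remains $\epsilon G+\tilde O(G\|u\|\sqrt T)$ if all but $\sqrt T$ of the hints are at most $G\sqrt T$, and the rest may be missing. In particular it suffices that the hints are $O(G)$ on average.

\paragraph{The growing leash.} Let $B_t=k\sqrt t$. In a round without a hint, $\phi_t=k\sqrt t$. If there are no hints at all, then
\[
P(U)=\sum_t c_t(U-k\sqrt t)_+\le\frac{GU^3}{3k^2},
\]
which is the cubic penalty of \cite{cutkosky2019} with its exact leading constant. In general $P(U)$ is at least the part of this sum over the rounds with $h_t=\infty$. Thus a cubic penalty persists if one hint in every hundred is missing, however good the others are. Timing also matters here, since rounds after $U^2/k^2$ contribute nothing to $P(U)$.

\paragraph{A fixed hint.} When neither the hint nor the leash changes with time, the price is an integrated relative entropy. Let $\kl(U,b)=U\ln(U/b)-U+b$ for $b<U$, and let $\kl(U,b)=0$ otherwise.

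\begin{theorem}\label{thm:entropy}
Let $h_t=h\in[G,\infty]$ and $B_t=B$, and suppose $E(x)=xB(x)$ is convex. For $U\ge\epsilon$ put $\lambda=\ln(U/\epsilon)$ and
\[
I(U)=\int_0^h\kl\big(U,E'(x)\big)\,dx .
\]
Then $P(U)\le I(U)+GU\lambda$. If $c_t=G$ for all $t$, then $\lim_{T\to\infty}P(U)\ge I(U)-GU\lambda$.
\end{theorem}

For $B=\epsilon$, a known but loose Lipschitz constant $h$ costs $h\cdot\kl(\|u\|,\epsilon)$. For $h=\infty$ and $B(x)=\epsilon+x/\gamma$, we have $I(U)\le\gamma U^2/4$, with asymptotic equality as $U/\epsilon\to\infty$. The penalty of \cite{cm2024} therefore becomes
\[
\epsilon G+\frac{G^2}{\gamma}+(1+\delta)^2\frac{\gamma\|u\|^2}{4}.
\]
Neither quadratic term carries a logarithm, and by Theorem \ref{thm:lower} the constant $1/4$ is sharp.

\paragraph{The parameter $\delta$.} Theorem \ref{thm:lower} treats one comparator and one choice of sizes at a time. A single learner can approach all of these bounds, but it cannot attain them together.

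\begin{theorem}\label{thm:delta}
Let $N$ be a positive integer, $T=N^4+N^3$, $B_t=1$ and $0\le\delta\le1/(8N)$. There is a hint sequence with the following property. Suppose that $\Lambda\ge1$ and that a safe learner on $\R$ always guarantees
\[
R_T(u)\le P\big((1+\delta)|u|\big)+\Lambda(1+|u|)\sqrt V\qquad\text{for all }|u|\le T,
\]
where $P$ is computed with $c_t=|g_t|$. Then $\Lambda\ge N/28$.
\end{theorem}

Since $G\le\sqrt V$, Theorem \ref{thm:main} provides $\Lambda=\tilde O(1/\delta)$. Taking $\delta=1/(8N)$ shows that this is optimal up to logarithms. Taking $\delta=0$ shows that paying exactly $P(|u|)$ would inflate the $\sqrt V$ term by a factor of order at least $T^{1/4}$.

\section{Conclusion and Open Problems}

Hints and artificial constraints are the two terms of a single radius, $B_t(x)+\tau/x$. The recursion generated by this radius gives the unavoidable penalty for each hint sequence. \algname\ matches it online, up to a factor $1+\delta$ in the comparator and terms that do not depend on the hints.

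Two questions remain. The term $G\|u\|L^2/\delta$ in Theorem \ref{thm:main} has one more logarithm than the corresponding term for exact hints, and we do not know whether this is necessary. Also, a hint could be a convex set containing $g_t$, such as the segment spanned by a feature vector. Our argument charges each pull at its full norm, so it cannot take advantage of hints that are loose only in directions orthogonal to $u$.

\appendix

\section{Proof of Theorem \ref{thm:index}}

When $h_t\ge G$ we have $\phi_t(\tau)=\epsilon+\tau/h_t$. For admissible $\alpha$, put $m_t=\alpha_t/h_t$ and $\Pi_t=\prod_{i>t}(1+m_i)$. Solving the recursion gives
\begin{equation}\label{eqn:solved}
U\sum_t\alpha_t-\tau_T=\sum_t\alpha_t(U-\epsilon\Pi_t).
\end{equation}

For the upper bound, let $t_0$ be the first round with $\epsilon\Pi_{t_0}\le U$. Earlier terms of (\ref{eqn:solved}) are non-positive, and the term at $t_0$ is at most $GU$. For the later terms,
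\[
\sum_{t>t_0}\frac{m_t}{1+m_t}\le\ln\Pi_{t_0}\le\lambda .
\]
So the numbers $\alpha_t/(1+m_t)$ for $t>t_0$ are feasible in the definition of $H(\lambda)$, and
\[
\sum_{t>t_0}\alpha_t=\sum_{t>t_0}\frac{\alpha_t}{1+m_t}+\sum_{t>t_0}\frac{\alpha_tm_t}{1+m_t}\le H(\lambda)+G\lambda .
\]

For the lower bound, take a maximizer for $H(\lambda)$ and set its entries with $h_t<G$ to zero. This reduces its sum by at most $G\lambda$. Multiply the result by $1-(\ln\lambda)/\lambda$. The new sequence is admissible and has $\sum_tm_t\le\lambda-\ln\lambda$, so $\epsilon\Pi_t\le U/\lambda$ for all $t$. By (\ref{eqn:solved}),
\[
P(U)\ge U\left(1-\frac1\lambda\right)\left(1-\frac{\ln\lambda}{\lambda}\right)\big(H(\lambda)-G\lambda\big),
\]
which implies the stated bound.

Finally, placing total mass $\min\{\lambda\theta,\sum_{h_t\ge\theta}c_t\}$ on the rounds with $h_t\ge\theta$ is feasible for $H(\lambda)$, so $\eta\le H(\lambda)$. If $\theta>\eta/\lambda$, then $\sum_{h_t\ge\theta}c_t\le\eta$, and a feasible sequence puts mass at most $\lambda\theta$ on the other rounds. Letting $\theta$ decrease to $\eta/\lambda$ gives $H(\lambda)\le2\eta$. \qed

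\section{Proof of Theorem \ref{thm:entropy}}

Here $\phi_t=\phi$ does not depend on $t$. Let $\rho(\tau)=\min(U,\phi(\tau))$, which is non-decreasing and takes values in $[\epsilon,U]$. We first compare $P(U)$ with
\[
J=\int_0^\infty\left(\frac U{\rho(\tau)}-1\right)d\tau .
\]
The contribution of round $t$ to the objective in Definition \ref{def:price} is
\[
\alpha_t\big(U-\phi(\tau_{t-1})\big)\le(\tau_t-\tau_{t-1})\left(\frac U{\rho(\tau_{t-1})}-1\right),
\]
with equality if $\phi(\tau_{t-1})\le U$. The right side vanishes if $\rho(\tau_{t-1})=U$. Otherwise it exceeds the integral over $[\tau_{t-1},\tau_t]$ by at most
\[
\alpha_tU\left(1-\frac{\rho(\tau_{t-1})}{\rho(\tau_t)}\right)\le GU\ln\frac{\rho(\tau_t)}{\rho(\tau_{t-1})}.
\]
Summing gives $P(U)\le J+GU\lambda$.

Conversely, suppose $c_t=G$. Take $\alpha_t=G$ while $\phi(\tau_{t-1})<U$, and $\alpha_t=0$ afterwards. The objective is a left Riemann sum of a non-increasing function, and every non-zero step has length at least $G\epsilon$. Hence $\lim_{T\to\infty}P(U)\ge J$.

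It remains to compare $J$ with $I(U)$. Since $U/\rho-1=\int_\rho^UUw^{-2}\,dw$, Tonelli's theorem gives $J=\int_\epsilon^UUw^{-2}\Gamma_G(w)\,dw$, where
\[
\Gamma_G(w)=\big|\{\tau\ge0:\phi(\tau)<w\}\big|=\Big(\sup_{G\le x\le h}\{wx-E(x)\}\Big)_+ .
\]
By convexity of $E$, the supremum over all of $[0,h]$ is $\Gamma(w)=\int_0^h(w-E'(x))_+\,dx$. Points $x<G$ contribute at most $Gw$ to it, so $\Gamma_G(w)\le\Gamma(w)\le\Gamma_G(w)+Gw$.

We have $E'\ge\epsilon$, and $\int_\epsilon^UUw^{-2}(w-b)_+\,dw=\kl(U,b)$ for $b\ge\epsilon$. Integrating against $Uw^{-2}$ therefore gives $J\le I(U)\le J+GU\lambda$. \qed

\section{Proof of Theorem \ref{thm:delta}}

Put $n=N^4$ and $m=N^3$. Let $h_t=\infty$ in the first $n$ rounds and $h_t=m$ in the last $m$ rounds. Let $w_t$ be the plays on the sequence $g_t\equiv-1$, and put $X_t=\sum_{s\le t}(w_s-1)$. As in the proof of Theorem \ref{thm:lower}, safety forces $w_t\le1$ for $t\le n$. Thus $X_n\le0$.

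We first use the comparator $1$. For $t>n$, consider the sequence that replaces $g_t$ by $m$ and is zero afterwards. It has $V\le3m^2$. Since every $\phi_s$ is at least $1$, it also has $P(1+\delta)\le\delta\sum_s|g_s|\le m$. The assumed guarantee gives
\[
m(w_t-1)-X_{t-1}=R_T(1)\le m+2\sqrt3\Lambda m\le K,\qquad\text{where }K=5\Lambda m .
\]
So $X_t+K\le(1+1/m)(X_{t-1}+K)$ in each of the last $m$ rounds. Hence $X_T\le(e-1)K\le9\Lambda m$.

Now use the comparator $U=1+N$ on the sequence $g_t\equiv-1$. Its regret is
\begin{equation}\label{eqn:far}
R_T(U)=N(n+m)-X_T\ge Nn+n-9\Lambda m .
\end{equation}
To bound $P(U)$, let $S\le n$ be the mass that an admissible sequence places on the first $n$ rounds. These rounds contribute $NS$. In later rounds $\phi_t(\tau_{t-1})\ge1+S/m$, so together they contribute at most $m(N-S/m)=n-S$. Thus $P(U)\le Nn$, and
\[
P\big((1+\delta)U\big)\le P(U)+\delta UT\le Nn+n/2 .
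\]
Also $\Lambda(1+U)\sqrt V\le3N\Lambda\sqrt{2n}\le5\Lambda m$. Comparing the assumed guarantee with (\ref{eqn:far}) gives $n/2\le14\Lambda m$, that is, $\Lambda\ge N/28$. \qed

\end{document}
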